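\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Le}{\mathcal L}
\newcommand{\sfn}{S_f^{\mathcal N}}
\newcommand{\Mb}{\overline M}
\newcommand{\mb}{\overline m}

\title{A Short Proof of Resilient Leader-Follower Consensus\\
to a Constant Reference in Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
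A theorem of Usevitch and Panagou states that followers running the sliding-window MSR algorithm converge to a constant reference held by a set of leaders, despite Byzantine agents, if the union of the communication graphs over each window is strongly $(2F+1)$-robust with respect to the leaders. We derive this from one inequality, which compares sorted running maxima of the states before and after a single update. Suppose that there are $N$ normal followers, that windows have $T+1$ time steps, that weights are at least $\alpha$, and that each normal follower hears at most $F$ adversaries per window. Then the error contracts by the factor $1-\alpha^{N(T+1)}$ every $N(T+1)$ steps. This corrects the original statement in two respects: adversaries are counted per window, as in the original proof, and the rate estimate is amended. Counterexamples show that both corrections are needed.
\end{abstract}

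\section{Introduction}

In the \emph{resilient consensus problem}, the normal agents of a network must agree on a value although some unidentified agents send false data. Mean-Subsequence-Reduced (MSR) algorithms \cite{KA} have each agent discard the most extreme values it receives and average the rest. They have been analyzed on static digraphs \cite{LZKS,VTL} and, with a sliding window of stored messages, on time-varying ones \cite{SPSCK}.

In the \emph{leader-follower} version, the common value is prescribed by a set of leaders, some of which may be adversarial. Usevitch and Panagou \cite[Theorem 1]{UP} give a graph condition under which the sliding-window algorithm, SW-MSR, reaches this value exponentially fast. Their proof follows the method of \cite{LZKS,SPSCK}. An invariance lemma first confines the normal states to an interval. Sets of agents near its two ends are then defined with geometrically decreasing margins. One induction carries bounds across each window, and a second, over successive windows, empties the sets.

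The closest later results are those of Yuan and Ishii \cite{YI}, who obtain a necessary and sufficient graph condition for a multi-hop algorithm, and of Lee and Panagou \cite{LP}, who obtain convergence of a subset of the followers. Their algorithms use no stored messages, and their proofs keep the structure just described.

This note takes a shorter route, based on sorting. Sorted states have been used for linear consensus by Hendrickx and Tsitsiklis \cite{HT} and by Proskurnikov and Calafiore \cite{PC}, and for resilient tracking in static graphs in \cite{YI2}. Treating each pair of an agent and a delay as a coordinate is also standard; see \cite{CB}. What appears to be new is the choice of running maxima as coordinates, together with the resulting one-step inequality between neighboring ranks. The contributions are these:
\begin{itemize}
\item We give a self-contained proof of the theorem of \cite{UP}, in corrected form, from that inequality. It covers Byzantine leaders and followers, every window length, and references that are constant on a finite or infinite interval. The graph condition is that of \cite{UP}, and each normal follower may hear up to $F$ adversaries per window.
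\item We show that the statement printed in \cite{UP} needs correcting. Convergence can fail if adversaries are bounded only at each time step. The printed rate estimate can fail even without adversaries, and the contraction period obtained here cannot be shortened in general.
\end{itemize}

Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the model. Section \ref{sec:main} contains the whole proof, and Section \ref{sec:adv} applies it to colluding adversaries. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}

Time is an integer $t\ge t_0$, and time intervals are sets of integers. The network is a digraph $\D[t]=(\V,\mathcal E[t])$ on a finite set of agents. Agent $i$ \emph{hears} $j$ at time $t$ if $(j,i)\in\mathcal E[t]$. An integer $T\ge0$ is fixed, and the \emph{window} at time $t$ is $[\max(t_0,t-T),\,t]$. We write $\J_i^T[t]$ for the set consisting of $i$ and all agents that $i$ hears during this window.

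\section{Problem Formulation}
\label{sec:problem}

The agents are divided into leaders $\Le$ and followers $S_f=\V\setminus\Le$, and agent $i$ has a state $x_i[t]\in\mathbb R$. The agents of an unknown set $\A\subset\V$ are \emph{misbehaving}: they may send arbitrary values, and different values to different recipients. All other agents are \emph{normal} and send their current states. Put $\sfn=S_f\setminus\A$ and $N=|\sfn|$. We take $N\ge1$, since otherwise there is nothing to prove.

Normal leaders hold the reference value. The problem is to show that the normal followers approach it when they apply the following rule, with an integer parameter $F\ge0$ and a constant $\alpha\in(0,1)$.

\begin{algo}[SW-MSR \cite{SPSCK}]
\label{alg}
At time $t$, each $i\in\sfn$ does the following.
\begin{enumerate}
\item It forms a list with one entry for each $j\in\J_i^T[t]$, namely the latest value received from $j$. Its own entry is $x_i[t]$.
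\item Of the entries strictly above $x_i[t]$ it removes the $F$ largest, or all of them if there are fewer than $F$.
\item Of the entries strictly below $x_i[t]$ it removes the $F$ smallest, or all of them if there are fewer than $F$.
\item It sets $x_i[t+1]$ to a convex combination of the entries it keeps. The weights are at least $\alpha$ and otherwise arbitrary.
\end{enumerate}
\end{algo}

\subsection{Review of Robustness and Locality}

\begin{define}[\cite{UP}, extending \cite{MS}]
$\D[t]$ is \emph{strongly $(T,t_0,r)$-robust} with respect to $S\subset\V$ if, for every $t\ge t_0+T$, every nonempty $C\subseteq\V\setminus S$ contains an agent $i$ with $|\J_i^T[t]\setminus C|\ge r$.
\end{define}

\begin{define}
\label{def:local}
$\A$ is \emph{$F$-local over windows} if $|\A\cap\J_i^T[t]|\le F$ for all $i\in\sfn$ and $t\ge t_0+T$.
\end{define}

Definition \ref{def:local} is the $F$-local condition of \cite{LZKS}, applied to the union of the graphs in a window. It holds in particular if $|\A|\le F$.

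\begin{assume}
\label{as}
The normal followers apply Algorithm \ref{alg}, $\D[t]$ is strongly $(T,t_0,2F+1)$-robust with respect to $\Le$, and $\A$ is $F$-local over windows. All normal leaders have the same constant state $\rho$ on $[t_1-T,t_2)$, where $t_0+T\le t_1<t_2\le\infty$.
\end{assume}

Since at most $F$ of any $2F+1$ agents in $\J_i^T[t]$ misbehave, Assumption \ref{as} gives the following for $t\ge t_1$:
\begin{equation}
\label{eq:reach}
\text{each nonempty $C\subseteq\sfn$ contains an $i$ with at least $F+1$ normal agents in $\J_i^T[t]\setminus C$.}
\end{equation}
Taking $C=\sfn$ shows that a normal leader exists.

\section{Resilient Leader-Follower Consensus from a One-Step Inequality}
\label{sec:main}

As in \cite{UP}, let $\Mb[t]$ and $\mb[t]$ be the largest and smallest states of normal agents during the window at time $t$, and measure the error by
\[
V[t]=\Mb[t]-\mb[t].
\]
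Translating or negating all states and messages turns a run of Algorithm \ref{alg} into another run. We may therefore take $\rho=0$. Let $H=N(T+1)$, and consider the $H$ running maxima
\[
y_{i,d}[t]=\max\{0,\ x_i[t],\ x_i[t-1],\ \dots,\ x_i[t-d]\},\qquad i\in\sfn,\quad 0\le d\le T.
\]
Sort them as $z_1[t]\ge\dots\ge z_H[t]$, and put $z_{H+1}[t]=0$. Note that $z_1[t]=\Mb[t]$ on $[t_1,t_2)$. The lemma says that in one step each rank is pulled toward the rank below it.

\begin{lemma}
\label{lem}
Under Assumption \ref{as} with $\rho=0$, for all $t\in[t_1,t_2)$ and $1\le k\le H$,
\begin{equation}
\label{eq:rank}
z_k[t+1]\le\alpha\,z_{k+1}[t]+(1-\alpha)\,z_1[t].
\end{equation}
\end{lemma}

\begin{proof}
Let $b=z_{k+1}[t]$ and let $c$ be the right side of \eqref{eq:rank}, so that $0\le b\le c$. In the list of a normal follower $i$, entries above $z_1[t]$ come from $\A$. There are at most $F$ of them, so step 2 removes them all. Hence
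\begin{equation}
\label{eq:keep}
\text{if $i$ keeps an entry that is at most $b$, then $x_i[t+1]\le c$.}
\end{equation}
Put
\[
B=\{(i,d):y_{i,d}[t]>b\},\qquad B'=\{(i,d):y_{i,d}[t+1]>c\}.
\]
We have $|B|\le k$, and we must show $|B'|<k$.

If $(i,d)\notin B$, then $i$ keeps its own entry $x_i[t]\le b$, so \eqref{eq:keep} gives $y_{i,d}[t+1]\le\max\{x_i[t+1],y_{i,d}[t]\}\le c$. Thus $B'\subseteq B$, and it remains to find a pair in $B\setminus B'$ when $B\ne\emptyset$.

Let $C$ be the set of followers occurring in $B$. Take $i\in C$ as in \eqref{eq:reach}, and take the least $d$ with $(i,d)\in B$. Normal agents outside $C$ have states at most $b$ throughout the window, so the list of $i$ has $F+1$ entries that are at most $b$. If $x_i[t]>b$, one of these survives step 3. Otherwise the entry $x_i[t]$ is itself at most $b$. In both cases \eqref{eq:keep} gives $x_i[t+1]\le c$. The other states in $y_{i,d}[t+1]$ are $x_i[t],\dots,x_i[t-d+1]$ (none if $d=0$), and these are at most $b$ because $d$ is least. So $(i,d)\notin B'$.
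\end{proof}

The theorem follows by applying the lemma once for each rank.

\begin{theorem}
\label{thm}
Let Assumption \ref{as} hold and let $H=N(T+1)$. Then $V$ is nonincreasing on $[t_1,t_2)$, and
\begin{equation}
\label{eq:main}
V[s+\sigma H]\le(1-\alpha^H)^\sigma\,V[s]
\end{equation}
for all integers $s\ge t_1$ and $\sigma\ge0$ with $s+\sigma H<t_2$. If $t_2=\infty$, then
\[
\lim_{t\to\infty}V[t]=\lim_{t\to\infty}\ \max_{i\in\sfn,\ l\in\Le\setminus\A}|x_i[t]-x_l[t]|=0 .
\]
\end{theorem}

\begin{proof}
Take $\rho=0$. The case $k=1$ of \eqref{eq:rank} shows that $z_1=\Mb$ is nonincreasing. Let $s+H<t_2$ and $M=z_1[s]$. For $t\in[s,t_2)$ we have $z_1[t]\le M$, so \eqref{eq:rank} gives $M-z_k[t+1]\ge\alpha(M-z_{k+1}[t])$. Therefore
\[
M-z_1[s+H]\ \ge\ \alpha\,(M-z_2[s+H-1])\ \ge\ \dots\ \ge\ \alpha^H(M-z_{H+1}[s])\ =\ \alpha^HM,
\]
that is, $\Mb[s+H]\le(1-\alpha^H)\Mb[s]$. Negating the run shows that $-\mb$ is also nonincreasing and obeys the same bound. Adding the two bounds and iterating gives \eqref{eq:main}. The limits follow because $V$ is nonincreasing and $|x_i[t]-x_l[t]|\le V[t]$.
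\end{proof}

\begin{remark}[Comparison of proofs]
The filtering observation \eqref{eq:keep}, and the use of robustness to remove an element from a set of high values, go back to \cite{LZKS,VTL}. The saving over \cite{UP,YI,LP} is that no agent or set is followed for more than one update. The invariance lemma becomes the case $k=1$ of \eqref{eq:rank}. The separate first stage, for followers that hear the leaders, becomes the case $k=H$. The inductions within and across windows become the single chain above, and no margins have to be chosen.
\end{remark}

\begin{remark}[Comparison of hypotheses]
The definition of an $F$-local set in \cite{UP} bounds the misbehaving in-neighbors at each time step. The proof there applies the bound to $\J_i^T[t]$, which is Definition \ref{def:local}. Example \ref{ex:local} shows that the bound at each time step is not enough.

The leaders of \cite{UP} follow a reference function $f_r$, with $x_l[t+1]=f_r[t]$ in the model and $x_l[t]=f_r[t]$ in the proofs. Assumption \ref{as} refers to the leaders' states and so covers both conventions. Under the first, $t_1$ and $t_2$ are increased by one.
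\end{remark}

\begin{remark}[Comparison of rates]
\label{rem:rate}
Let $K=(N+1)T$ and $\sigma\ge1$. The statement and the proof of \cite[Theorem 1]{UP} give, respectively, the estimates
\begin{align}
V[t_1+\sigma K]&\le(1-\alpha^K)^\sigma\,V[t_1+T],\label{eq:stated}\\
V[t_1+T+\sigma K]&\le(1-\alpha^K)^\sigma\,V[t_1+T].\label{eq:derived}
\end{align}
For $T=0$ both read $V[t_1]\le0$, which is false in general, so let $T\ge1$.

If $N\le T$, then $H\le K$, and Theorem \ref{thm} with $s=t_1+T$ implies \eqref{eq:derived}. If $N>T$, Example \ref{ex:rate} violates \eqref{eq:derived}. Theorem \ref{thm} thus contains \eqref{eq:derived} for every pair $(N,T)$ for which that estimate is valid.

The same example violates \eqref{eq:stated} for all $N\ge2$. For $N=1$, \eqref{eq:stated} holds for a direct reason. With $\rho=0$, the normal entries in the follower's list are its own state and at least $F+1$ zeros, so $|x_i[t+1]|\le(1-\alpha)|x_i[t]|$ on $[t_1,t_2)$. Hence $V[t_1+2\sigma T]\le(1-\alpha)^{(2\sigma-1)T}V[t_1+T]$, which implies \eqref{eq:stated}.
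\end{remark}

\section{Adversarial Implications}
\label{sec:adv}

It was observed in \cite{UP} that well-placed adversaries can act as the leaders of a leaderless network. That consequence holds with the rate \eqref{eq:main}.

\begin{corollary}
Let $\Le=\emptyset$, let $\D[t]$ be strongly $(T,t_0,2F+1)$-robust with respect to $\A$, and let the $N$ normal agents apply Algorithm \ref{alg}. Suppose that every message sent by $\A$ during $[t_1-T,t_2)$ equals $\rho$, where $t_0+T\le t_1<t_2\le\infty$. Then \eqref{eq:main} holds, with $\rho$ included in the maximum and minimum that define $V$. If $t_2=\infty$, every normal state converges to $\rho$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm} involves only messages sent during $[t_1-T,t_2)$. On that interval the agents of $\A$ can be regarded as normal leaders with state $\rho$, and then no misbehaving agent remains.
\end{proof}

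\section{Examples}
\label{sec:examples}

The examples are not used in the proof. They show that the departures from the printed statement of \cite{UP} cannot be avoided.

\begin{example}[Adversaries must be counted per window]
\label{ex:local}
Let $F=T=1$ and $t_0=0$. Three normal leaders with state $0$ are heard by every follower at all times, so the graph is strongly $(1,0,3)$-robust with respect to $\Le$. There is one normal follower $i$, which uses equal weights and has $x_i[0]=1$. It hears one misbehaving follower at even times and another at odd times, and both send the value $1$. There are no other edges, so no agent hears more than one adversary at any time step.

We get $x_i[1]=1/2$. For $t\ge1$ the list of $i$ is $0,0,0,x_i[t],1,1$, from which one $0$ and one $1$ are removed. Thus $x_i[t+1]=(x_i[t]+1)/4$, and $x_i[t]$ tends to $1/3$ instead of the reference $0$.
\end{example}

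\begin{example}[The period $H$ cannot be shortened]
\label{ex:rate}
Let $N\ge2$, $T\ge1$, $\alpha\le1/4$, $F=0$ and $\A=\emptyset$. There is one leader, with state $0$, and the followers are numbered $0,\dots,N-1$. Put $p=T+1$, $t_0=-2T$, $t_1=-T$ and $t_2=\infty$. Edges are present only at the following times.
\begin{itemize}
\item At time $-p$, each follower hears the leader and one other follower.
\item At time $mp$, for $m\ge0$, follower $m\bmod N$ hears only the leader, and every other follower hears only follower $m\bmod N$.
\end{itemize}
For $t\ge t_1$ the window contains exactly one of these times, and at that time every follower is reachable from the leader. So the graph is strongly $(T,t_0,1)$-robust with respect to the leader.

All followers start at $2$. Their weights on their own entry, the other follower's entry and the leader's entry are $(\frac14,\frac14,\frac12)$ at time $-p$, and $(\frac12,\frac14,\frac14)$ on $[-T,-1]$. Every follower then has state $1$ on $[-T,0]$, so $V[t_1+T]=V[0]=1$. From time $0$ on, each follower gives weight $\alpha$ to its own entry and $1-\alpha$ to its one other entry.

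By induction on $m\le N-1$, followers $m,\dots,N-1$ have state $1$ throughout $[0,mp]$. In particular, follower $N-1$ has state $1$ until time $(N-1)p=H-1-T$. All states stay in $[0,1]$ from time $-T$ on, so
\[
V[t]=1\qquad\text{for }0\le t<H .
\]
Thus no contraction occurs in fewer than $H$ steps. With $\sigma=1$ this contradicts \eqref{eq:stated}, because $t_1+K=NT<H$. It contradicts \eqref{eq:derived} whenever $K<H$, that is, whenever $N>T$.

A constant factor would not repair these estimates. Put $\beta=\alpha^p$. At time $mp$, list the followers' states as $u_1,\dots,u_N$, in the order in which they will hear the leader. The corresponding list $p$ steps later is
\[
u_j'=\beta u_{j+1}+(1-\beta)u_1\quad(j<N),\qquad u_N'=\beta u_1 .
\]
The sum $\Psi=\sum_j\beta^{j-1}u_j$ therefore satisfies
\[
\Psi'=\Psi-(1-\beta)\beta^{N-1}u_1\ \ge\ (1-\beta^{N-1})\Psi .
\]
Since all $u_j$ equal $1$ at time $0$, we get $V[mp]\ge\max_ju_j\ge(1-\beta^{N-1})^m$. As $V$ is nonincreasing,
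\[
V[t]\ \ge\ V[tp]\ \ge\ (1-\alpha^{H-T-1})^t\qquad(t\ge0).
\]
Now $H-T-1=K+(N-2T-1)$. For fixed $T$ and $\alpha$ and large $N$ we have $K\alpha^{N-2T-1}<1$, and so
\[
(1-\alpha^{H-T-1})^K\ \ge\ 1-K\alpha^{H-T-1}\ >\ 1-\alpha^K .
\]
For such $N$, the ratio $V[\sigma K]/(1-\alpha^K)^\sigma$ tends to infinity with $\sigma$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Under strong $(T,t_0,2F+1)$-robustness, with adversaries that are $F$-local over windows, exponential convergence of SW-MSR to a constant reference follows from the one-step inequality \eqref{eq:rank}. The contraction period is the number $N(T+1)$ of sorted quantities, and it cannot be reduced in general. It would be interesting to know whether a similar inequality shortens the analysis of multi-hop or second-order MSR algorithms.

\end{document}
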